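# A SHORT PROOF OF MUKERJEE'S THEOREM ON NEAREST NEIGHBOR REGRESSION WITH HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

Mukerjee (1993) obtained uniform a.s. convergence rates for weighted nearest neighbor regression in Euclidean space when the conditional tails of the response have an envelope with a finite moment of order $r>1$. We derive all cases of his main theorem from Markov's inequality applied to one sum of products. No variable is truncated or recentered, and no exponential inequality or combinatorial theorem is quoted. The estimator is centered at its conditional mean given the design, as in the original proof. We show separately that unconditional centering fails for general weights, but is valid for i.i.d. data with nonnegative nonincreasing weights. A small change in the main argument removes the logarithm from the condition for consistency.

*AMS subject classifications.* Primary 60F15; secondary 62G08.

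*Key words and phrases.* Nearest neighbor regression, heavy tails, strong uniform consistency, convergence rates.

## 1. Introduction.

Uniform convergence of nearest neighbor regression was studied by Devroye (1978) and Cheng (1984) under second or higher moment assumptions. Mukerjee (1993), Theorem 2.1, treated every moment order $r>1$. His proof truncates the responses, splits the error into three parts, and estimates these in six lemmas. It draws on an inequality of Hanson and Koopmans (1965) and on Schläfli's (1901) count of the regions formed by hyperplanes.

The later treatments known to us also combine a count of neighbor configurations with a concentration inequality, but do not cover that theorem. Biau and Devroye (2015), Chapter 12, Jiang (2019) and Zamolodtchikov (2026) assume exponential or lighter tails. Kpotufe (2011) assumes a finite variance, and his bound carries a high quantile of the noise as a factor.

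Our proof replaces $e^u$ by $1+u+|u|^\rho$, where $\rho=\min\{r,2\}$. This function is positive, has a finite expectation at the untruncated errors, and dominates $e^u$ at all the arguments that eventually occur. The device comes from Catoni (2012) for $\rho=2$ and from Chen, Jin, Li and Xu (2021) for $\rho<2$. They use it to construct robust estimators, whereas we apply it to the unmodified estimator. Bounding a sum on the event that no summand is large goes back to Fuk and Nagaev (1971), and the tail estimate implicit in our proof is of their type. The reduction to finitely many rankings is retained from Mukerjee. We count them by Schläfli's recursion, applied to half-open cells so that ties need no separate argument.

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. in $R^d\times R$, and put $m(x)=E[Y_1|X_1=x]$. The *ranking* at $x$ lists the indices $1,\dots,n$ by increasing Euclidean distance $\|x-X_i\|$, with the smaller index first in a tie. Write $(D_{in}(x),W_{in}(x))$ for the observation of rank $i$. For nonrandom real weights $c_{in}$, the estimator and its conditional mean are

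$$m_n(x)=\sum_{i=1}^n c_{in}W_{in}(x),\qquad \bar m_n(x)=E[m_n(x)|X_1,\dots,X_n]=\sum_{i=1}^n c_{in}m(D_{in}(x)).\tag{1.1}$$

The $k$-NN estimator has $c_{in}=I(i\le k)/k$.

One point of interpretation matters. Mukerjee's statement writes the centering as $Em_n$, but his argument bounds deviations from the conditional mean; see the proof of his Lemma 2.7. In Section 2 we prove the theorem in that sense, for all the weights he allows. In Section 3 we show that it is false if $Em_n$ is read as the unconditional mean. We then prove the unconditional version for nonnegative nonincreasing weights, which include the $k$-NN weights. Section 4 compares the proofs.

## 2. Consistency.

Denote the support of $X_1$ by $S$. We bound $\|T\|_\infty=\sup_{x\in R^d}|T(x)|$, and hence also $\|T\|_S=\sup_{x\in S}|T(x)|$. The assumptions are Mukerjee's:

$$\max_{i\le n}|c_{in}|\le 1/f(n),\quad 0<f(n)\to\infty,\qquad \sum_{i=1}^n|c_{in}|\le C<\infty,\tag{2.1}$$

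and, for $H(t)=\sup_{x\in S}P(|Y_1|\ge t\,|X_1=x)$ and some $r>1$,

$$H(t)\to0\ \text{ as }t\to\infty,\qquad \sigma_r=\int_0^\infty t^r|dH(t)|<\infty.\tag{2.2}$$

Put $\rho=\min\{r,2\}$, $M=\sigma_r^{1/r}$, $v=(2M)^\rho$ and $K=2d+2+Cv$.

**THEOREM 2.1.** *Under* (2.1) *and* (2.2), *with probability* 1, *for all large* $n$,

$$\|m_n-\bar m_n\|_\infty\le K\delta_n,\qquad \delta_n=\max\left\{\frac{n^{1/r}\log n}{f(n)},\ \left(\frac{\log n}{f(n)}\right)^{1-1/\rho}\right\}.\tag{2.3}$$

*In particular, Mukerjee's conclusions hold:*

(a) $\|m_n-\bar m_n\|_\infty\to0$ *a.s. if* $f(n)/(n^{1/r}\log n)\to\infty$.

(b) $\|m_n-\bar m_n\|_\infty=O(1/\theta_n)+O(n^{-(r-1)/r})$ *a.s. in each of the cases*

 (i) $f(n)=O(n^{\rho/r}\log n)$ *and* $\theta_n=f(n)/(n^{1/r}\log n)$;

 (ii) $n^{\rho/r}\log n=o(f(n))$ *and* $\theta_n=\sqrt{f(n)/(n^{(2-\rho)/r}\log n)}$.

We need one lemma on the errors $\xi_i=Y_i-m(X_i)$ and one on the rankings.

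**LEMMA 2.2.** *Under* (2.2), $|m|\le M$ *on* $S$, *and a.s.*

$$E[|\xi_i|^\rho|X_i]\le v,\qquad \max_{i\le n}|\xi_i|=o(n^{1/r}).$$

PROOF. For $x\in S$ we have $E[|Y_1|^r|X_1=x]\le\int_0^\infty H(s^{1/r})\,ds=\sigma_r$. The first two assertions follow by the inequalities of Jensen and Minkowski. For every $\varepsilon>0$,

$$\sum_{i\ge1} P(|Y_i|\ge\varepsilon i^{1/r})\le\int_0^\infty H(\varepsilon s^{1/r})\,ds<\infty.$$

By Borel–Cantelli $Y_i=o(i^{1/r})$ a.s., which gives the third. □

**LEMMA 2.3.** *Any* $n\ge2$ *points* $x_1,\dots,x_n$ *of* $R^d$, *distinct or not, have at most* $n^{2d}/2$ *rankings as* $x$ *ranges over* $R^d$.

PROOF. For $i<j$, the index $i$ precedes $j$ exactly when the affine function $x\mapsto\|x-x_i\|^2-\|x-x_j\|^2$ is nonpositive. Since $\binom n2+1\le n^2/2$, it suffices to show that $N$ affine functions divide a $d$-dimensional affine space into at most $(N+1)^d$ cells, according to which of them are nonpositive.

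This is clear if $N=0$ or $d=0$. Otherwise, by induction on $N$, the first $N-1$ functions give at most $N^d$ cells, all convex. The last function splits a cell in two only if it is nonconstant and its zero hyperplane meets that cell. By induction within the hyperplane, there are at most $N^{d-1}$ such cells. Finally, $N^d+N^{d-1}\le(N+1)^d$. □

The event that a given ranking occurs is measurable: the tuples $(x,x_1,\dots,x_n)$ producing it form a $\sigma$-compact set, whose projections are again $\sigma$-compact.

PROOF OF THEOREM 2.1. Let $\phi(u)=1+u+|u|^\rho$. Then

$$\phi(u)>0\ \text{ for all }u,\qquad e^u\le\phi(u)\ \text{ for }u\le1,\tag{2.4}$$

because $e^u\le1+u+u^2\le\phi(u)$ on $[-1,1]$, while $\phi\ge1$ elsewhere.

Let $n\ge2$, let $w_i(x)$ be the weight that $m_n(x)$ gives to $Y_i$, and put $\mathcal W_n=\{\pm w(x):x\in R^d\}$. This set depends only on $X_1,\dots,X_n$, has at most $n^{2d}$ elements by Lemma 2.3, and satisfies

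$$\|m_n-\bar m_n\|_\infty=\max_{w\in\mathcal W_n}\sum_{i=1}^n w_i\xi_i .$$

Take $t=(\log n)/\delta_n$, so that $t/f(n)\le n^{-1/r}$ and $t^\rho f(n)^{1-\rho}\le\log n$. Consider the positive random variable

$$G_n=\sum_{w\in\mathcal W_n}\prod_{i=1}^n\phi(tw_i\xi_i).$$

Given the $X_i$, the $\xi_i$ are independent with mean zero. Also $\sum_i|w_i|^\rho\le Cf(n)^{1-\rho}$ by (2.1). Therefore

$$E[G_n|X_1,\dots,X_n]\le\sum_{w\in\mathcal W_n}\prod_{i=1}^n(1+vt^\rho|w_i|^\rho)\le n^{2d}\exp\{Cvt^\rho f(n)^{1-\rho}\}.\tag{2.5}$$

Thus $EG_n\le n^{K-2}$. By Markov's inequality and Borel–Cantelli, a.s. $G_n\le n^K$ for all large $n$. By Lemma 2.2, a.s. for all large $n$, every $|tw_i\xi_i|$ is at most 1. For such $n$, (2.4) gives

$$\exp\{t\|m_n-\bar m_n\|_\infty\}\le G_n\le n^K,\tag{2.6}$$

which is (2.3).

Under the condition of (a), both terms defining $\delta_n$ tend to 0. For (b), note that the ratio of the first term to the second is $(n^{\rho/r}\log n/f(n))^{1/\rho}$. In case (i) this is bounded away from 0, so $\delta_n=O(1/\theta_n)$. In case (ii) it tends to 0, so eventually $\delta_n=(\log n/f(n))^{1-1/\rho}$. If $r\ge2$ this equals $1/\theta_n$. If $r<2$ it is $o(n^{-(r-1)/r})$, since then $\rho=r$ and $\log n/f(n)=o(1/n)$. □

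This completes the proof of the main theorem. A larger coefficient of $|u|^\rho$ improves part (a).

**THEOREM 2.4.** *If* (2.1) *and* (2.2) *hold and* $n^{1/r}=O(f(n))$, *then* $\|m_n-\bar m_n\|_\infty\to0$ *a.s.*

PROOF. Fix a positive integer $L$ and $0<\gamma<(\rho-1)/r$. Form $G_n$ with $t=L\log n$ and with $\phi_n(u)=1+u+n^\gamma|u|^\rho$ in place of $\phi$. We have $\phi_n\ge\phi>0$. Also $e^u\le\phi_n(u)$ for $u\le\gamma\log n$, by (2.4) when $u\le1$ and by $e^u\le n^\gamma$ otherwise. As in (2.5),

$$EG_n\le n^{2d}\exp\{Cvn^\gamma t^\rho f(n)^{1-\rho}\}=O(n^{2d}).$$

Lemma 2.2 gives $\max_{w,i}|tw_i\xi_i|=o(\log n)$ a.s. Hence (2.6) holds eventually with $2d+2$ in place of $K$, and $\limsup\|m_n-\bar m_n\|_\infty\le(2d+2)/L$ a.s. Let $L\to\infty$. □

**REMARKS 2.5.** (i) Neither proof uses the joint law of the $X_i$. Both apply to Brunk's (1970) model, used in Section 3 of Mukerjee (1993), in which $\{X_i\}$ is any process in $S$ and the responses are conditionally independent, the law of $Y_i$ being determined by $X_i$.

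(ii) For $k$-NN weights with $k=k_n$, the condition in Theorem 2.4 cannot be weakened over the class (2.2). Suppose $\liminf k_n/n^{1/r}=0$, and choose $n_1<n_2<\cdots$ with $\sum_j k_{n_j}^r/n_j\le1$. Let $X_1$ be uniform on $[0,1]^d$. Let $Y_1$ be symmetric and independent of $X_1$, where the law of $|Y_1|$ places mass $1/n_j$ at $k_{n_j}$ for each $j$ and the remaining mass at 0. Then (2.2) holds and $\bar m_n=Em_n=0$.

For $n=n_j$, some $i\le n$ has $|Y_i|\ge k_n$ with probability at least $1-e^{-1}$. Reversing the sign of the first such $Y_i$ preserves the law of the sample and changes $m_n(X_i)$ by at least 2. Hence $P(\|m_n\|_S\ge1)\ge(1-e^{-1})/2$ along $\{n_j\}$.

## 3. Unconditional centering.

In this section $Em_n(x)$ is the unconditional mean. The following example shows that Theorem 2.1 cannot hold with this centering for all weights satisfying (2.1).

**EXAMPLE 3.1.** Let $Y_i=X_i$ take the values 0 and 1 with equal probabilities, so that (2.2) holds for every $r$. Put $h=\lfloor n/2\rfloor$, $f(n)=k=\lfloor n^{1/3}\rfloor$ and $c_{in}=I(h<i\le h+k)/k$.

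Let $N$ be the number of zeros in the sample. Then $m_n(0)=1$ if $N\le h$, and $m_n(0)=0$ if $N\ge h+k$. By the central limit theorem, each of these events has probability tending to $1/2$. Since $0\le m_n(0)\le1$, it follows that $Em_n(0)\to1/2$ and

$$|m_n(0)-Em_n(0)|\to1/2\quad\text{in probability}.$$

With unconditional centering, this contradicts (a) and (b)(i) for $r=4$, and (b)(ii) for $r=8$.

For monotone weights the two centerings are interchangeable. The proof uses the double sample symmetrization of Vapnik and Chervonenkis (1971).

**THEOREM 3.2.** *Suppose the observations are i.i.d.,* (2.1) *and* (2.2) *hold, and* $c_{1n}\ge\cdots\ge c_{nn}\ge0$. *Then*

$$\|\bar m_n-Em_n\|_\infty=O\big(\sqrt{\log n/f(n)}\big)\quad a.s.\tag{3.1}$$

*Consequently, for these weights, Theorem* 2.1 *(with a larger* $K$*) and Theorem* 2.4 *hold with* $Em_n$ *in place of* $\bar m_n$.

PROOF. We may assume $M>0$ and $n\ge2$. Put $T_k(x)=\sum_{i\le k}m(D_{in}(x))$, define $T_k'$ likewise from an independent copy $X_1',\dots,X_n'$ of the design, and let

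$$Z_n=\max_{1\le k\le n}k^{-1/2}\|T_k-T_k'\|_\infty\le2M\sqrt n.$$

To bound the tail of $Z_n$, generate both samples from i.i.d. points $U_1,\dots,U_{2n}$ and independent fair signs $\epsilon_i$. Set $(X_i,X_i')=(U_{2i-1},U_{2i})$ if $\epsilon_i=1$, and reverse the pair otherwise. Condition on the $U_j$.

Let $A$ consist of the first $2k$ indices in the ranking of the $U_j$ at $x$. By Lemma 2.3, at most $n(2n)^{2d}$ sets $A$ occur as $x$ and $k$ vary. The pooled ranking restricts to the ranking of each sample, ties included. So $A$ comprises the $p$ nearest neighbors in the first sample and the $p'$ nearest in the second, where $p+p'=2k$. As $|p-k|+|p'-k|=|p-p'|$,

$$|T_k(x)-T_k'(x)|\le|T_p(x)-T'_{p'}(x)|+M|p-p'|.$$

Each term on the right has the form $|\sum_{i=1}^n\epsilon_i(g_{2i-1}-g_{2i})|$, with $g_j=m(U_j)I(j\in A)$ or $g_j=MI(j\in A)$. In either case the squared coefficients sum to at most $4kM^2$.

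Hoeffding's (1963) inequality states that $P(|\sum\epsilon_ia_i|>s)\le2e^{-s^2/(2V)}$ for $s>0$ whenever $\sum a_i^2\le V$. With $z_n=M\sqrt{8(2d+3)\log n}$, each term therefore exceeds $z_n\sqrt k$ with probability at most $2n^{-2d-3}$. Summing over the sets $A$ gives $P(Z_n>2z_n)=O(n^{-2})$.

Thus $R_n=E[(Z_n-2z_n)^+|X_1,\dots,X_n]$ has mean $O(n^{-3/2})$, which is summable, so $R_n\to0$ a.s. Integrating over the second sample gives

$$\|T_k-ET_k\|_\infty\le\sqrt k\,(2z_n+R_n),\qquad1\le k\le n.$$

Now $\bar m_n=\sum_k\beta_kT_k$, where $\beta_k=c_{kn}-c_{k+1,n}\ge0$ and $c_{n+1,n}=0$. By the Cauchy–Schwarz inequality,

$$\sum_k\beta_k\sqrt k\le\Big(\sum_k\beta_k\sum_k k\beta_k\Big)^{1/2}=\Big(c_{1n}\sum_ic_{in}\Big)^{1/2}\le\sqrt{C/f(n)}.$$

Since $E\bar m_n=Em_n$, this proves (3.1). Finally, $\sqrt{\log n/f(n)}$ is at most $\delta_n$, because $1-1/\rho\le1/2\le1$, and it tends to 0 when $n^{1/r}=O(f(n))$. □

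## 4. Concluding remarks.

The original proof can be shortened by quoting Bernstein's inequality in place of that of Hanson and Koopmans. One must then still introduce truncated variables, recenter them, bound their bias and variance, and balance the two regimes of the quoted inequality. Here the expectation (2.5) and the comparison (2.6) replace all these steps, as well as the inequality itself. The expectation is taken at the original errors, whose means are exactly zero, and the size of the largest error is used only afterward, along the sample path.

The term $O(n^{-(r-1)/r})$ in part (b) arose as a truncation bias and is absent from (2.3). We do not claim that the rate $\delta_n$ is optimal; Theorem 2.4 shows that it is not when $f(n)$ is of order $n^{1/r}$.

## REFERENCES

BIAU, G. and DEVROYE, L. (2015). *Lectures on the Nearest Neighbor Method.* Springer, Cham.

BRUNK, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 177–195. Cambridge Univ. Press.

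CATONI, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

CHEN, P., JIN, X., LI, X. and XU, L. (2021). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electron. J. Statist.* **15**. arXiv:2010.05008.

CHENG, P. E. (1984). Strong consistency of nearest neighbor regression function estimators. *J. Multivariate Anal.* **15** 63–72.

DEVROYE, L. P. (1978). The uniform convergence of nearest neighbor regression function estimators and their application in optimization. *IEEE Trans. Inform. Theory* **24** 142–151.

FUK, D. KH. and NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

HANSON, D. L. and KOOPMANS, L. H. (1965). On the convergence rate of the law of large numbers for linear combinations of independent random variables. *Ann. Math. Statist.* **36** 559–564.

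HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

JIANG, H. (2019). Non-asymptotic uniform rates of consistency for $k$-NN regression. *Proc. AAAI Conf. Artificial Intelligence* **33**. arXiv:1707.06261.

KPOTUFE, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Adv. Neural Inform. Process. Systems* **24**. arXiv:1110.4300.

MUKERJEE, H. (1993). Nearest neighbor regression with heavy-tailed errors. *Ann. Statist.* **21** 681–693.

SCHLÄFLI, L. (1901). Theorie der vielfachen Kontinuität. Reprinted in *Gesammelte Mathematische Abhandlungen* **1** (1950). Birkhäuser, Basel.

VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

ZAMOLODTCHIKOV, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
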